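# Bayesian Optimization with Setup Costs: Local Instance Optimality up to Logarithms and an Inverse-Square Law for Informed Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When Bayesian optimization tunes a computer system, each trial pays a setup cost and then yields noisy measurements until it is terminated. Informed priors and early trial termination shorten such searches in practice. We bound how much they can save. Consider $n$ configurations, any kernel, Gaussian noise, and any known subadditive cost. Call a policy *tailored* to an objective $f$ if it is reliable on a ball of the kernel's function space and fast on all objectives within relative error $\rho$ of $f$, in norm and in suboptimality gaps. We construct one policy that, on every $f$ in a ball 41 times smaller, finds an $\epsilon$-optimal configuration with high probability at no more than $\rho^{-2}\,\mathrm{polylog}$ times the cost of the best policy tailored to $f$. There is no additive term and no dependence on the dimension or the information gain. The exponent 2 is optimal: for some kernels the ratio must be $\Omega(\rho^{-2}\log n)$. Our policy is not computationally efficient. Under a standard complexity assumption, no efficient policy has the same guarantee.

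## 1 Introduction

Choosing a parallelism configuration (PC) for neural network training is a black-box optimization problem with two kinds of cost. Launching a trial is expensive, and each further training step buys one more noisy measurement of the same throughput. The method OPPA (Anonymous, 2027) speeds up Bayesian optimization (BO) for this problem with a prior mean built from domain knowledge and a rule for terminating trials early. Its analysis bounds the regret over trials and shows that inferior trials are cut short. It leaves open the question behind both devices: **how much tuning time can they save, compared with the best policy that does without them?**

When cost is proportional to the number of measurements, such questions are answered by change-of-measure lower bounds. These hold even for a policy designed for the true objective $f$, and in many models one policy nearly matches them for all $f$. Setup costs break this approach. A few long trials may suffice to *check* a guess of $f$, while *learning* $f$ needs many launches. We show that the two costs can differ by a power of $n$.

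The gap is governed by the accuracy of the guess. Let $\mathrm{OPT}_\rho(f)$ be the cost of the best reliable policy that is designed for $f$ and stays fast within relative error $\rho$ of $f$ (Def. 3.1). For a finite set of PCs, Gaussian noise and known costs, we prove the following.

- **Local instance optimality (Thm. 4.1).** For every kernel and every subadditive cost, one policy has cost at most $\rho^{-2}\,\mathrm{polylog}\cdot\mathrm{OPT}_\rho(f)$, with high probability, for all $f$ and $\rho$. The benchmark must be reliable on a ball 41 times larger than the one containing $f$. Some enlargement is necessary (Sec. 5).
- **The exponent is sharp (Thm. 5.1).** For an explicit kernel with equal setup costs, $\mathrm{OPT}_\rho(f)=O(1)$ for all $f$, yet every reliable policy needs cost $\Omega(\rho^{-2}\log n)$ on some $f$. This holds for small $\rho$ with $\rho^{-2}\log n\le n^{1/4}$.
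- **Computation is a separate obstacle (Thm. 5.2).** No polynomial-time policy has a polylogarithmic ratio on all instances, unless SAT has randomized quasipolynomial-time algorithms.

So a prediction with relative error $\rho$, used by a method that stays reliable when the prediction is wrong, buys a speedup of at most about $\rho^{-2}$, and sometimes buys that much.

## 2 Background and Related Works

**Instance-dependent complexity.** Matching or nearly matching bounds are known for independent arms (Garivier & Kaufmann, 2016), linear models (Fiez et al., 2019) and Lipschitz functions (Bachoc et al., 2021; Zhao, 2026). Camilleri et al. (2021) and Shekhar & Javidi (2022) give instance-dependent bounds for kernels. Wagenmaker & Foster (2023) treat general model classes, with additive terms that depend on the class. Wang et al. (2019) study Hölder classes through neighborhoods of a reference function, and our benchmark is of this local minimax kind. All these works charge per observation.

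**Setup costs and priors.** Calandriello et al. (2022) bound the number of distinct points used by BO in terms of the information gain. Guha (2026) gives approximation guarantees for Bayesian bandits with setup costs. Hennig et al. (2026) and Chen & Tong (2026) prove savings for particular methods guided by priors or predictions. We know of no earlier limit on such savings that holds for all policies, kernels and setup costs.

**Borrowed tools.** Our outer loop is successive elimination (Even-Dar et al., 2006) with an optimal design in each phase, as in Fiez et al. (2019). Wasilkowski (1984) showed that deterministic worst-case optimization over a convex symmetric class is as hard as uniform approximation; Krieg (2026) studies the gain from randomization there. Our Prop. 4.2 is a local, randomized counterpart of Wasilkowski's theorem. Its proof uses the Hellinger inequality of Jayram (2009), which Braverman et al. (2016) applied to distributed estimation. It also uses a fractional-power posterior potential, as in Walker (2004), and the passage from Bayesian to minimax guarantees, as in Bubeck et al. (2015).

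## 3 Problem Setting

Let $\mathcal P$ be a set of $n\ge2$ PCs. Let $k$ be a positive semidefinite kernel on $\mathcal P$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and norm $\|\cdot\|$. Given a known prior mean $\mu$ and $B>0$, the unknown throughput $f$ lies in
$$\mathcal F_B=\{\mu+h: h\in\mathcal H,\ \|h\|\le B\}.$$
The *gap* of $P$ is $\Delta_f(P)=\max f-f(P)$. Fix $\epsilon>0$, and call $P$ *$\epsilon$-optimal* if $\Delta_f(P)\le\epsilon$. Let $W$ be the largest gap of any function in $\mathcal F_B$, and put $J=\lceil\log_2(2+W/\epsilon)\rceil$. As in the analysis of OPPA, we assume that every PC fits in memory.

A *step* at $P$ returns $f(P)$ plus independent $\mathcal N(0,s^2)$ noise, with $s>0$ known. A *policy* is a measurable, possibly randomized rule that, after each step, either chooses the next PC or stops with an answer. In particular, it may terminate a trial at any step and relaunch it later.

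A sequence $\sigma$ of steps has a known cost $C(\sigma)$. We assume that $C(\emptyset)=0$, that
$$C(\sigma)\le C(\sigma\sigma')\le C(\sigma)+C(\sigma')$$
for every concatenation $\sigma\sigma'$, and that only finitely many sequences have cost below any given level. The main example divides $\sigma$ into *trials*, the maximal runs at one PC, and charges
$$a_P+b_P\,q\quad\text{for a trial of } q \text{ steps at } P,\qquad a_P,b_P>0. \tag{1}$$

For $\rho\in(0,1]$, the objectives within *relative error* $\rho$ of $f$ are
$$\mathcal U_\rho(f)=\big\{g:\ \|g-f\|\le\rho B,\quad |\Delta_g(P)-\Delta_f(P)|\le\rho\,(\Delta_f(P)+\epsilon)\ \text{ for all }P\big\}.$$

**Definition 3.1.** $\mathrm{OPT}_\rho(f)$ is the least $t$ for which some policy has both of the following properties.

- **A (reliable).** For every $g\in\mathcal F_{41B}$, the probability that it returns a PC that is not $\epsilon$-optimal is at most $1/10$.
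- **B (fast near $f$).** For every $g\in\mathcal U_\rho(f)$, it stops at cost at most $t$ with probability at least $9/10$.

The least $t$ exists because measuring every PC for long enough is reliable, and costs take finitely many values below any level. The policy may depend on $f$ in any way. For example, it may use $f$ itself as its prior mean. By Markov's inequality, a reliable policy with *expected* cost at most $t$ on $\mathcal U_\rho(f)$ shows that $\mathrm{OPT}_\rho(f)\le10t$.

## 4 Method

Fix $\delta\in(0,1/2]$. For $A\subseteq\mathcal P$, an *$(A,\eta)$-estimator* is a policy that outputs $z\in\mathbb R^A$ such that, for every $g\in\mathcal F_B$, with probability at least $1-\delta/J$,
$$|(z_P-z_Q)-(g(P)-g(Q))|\le\eta\quad\text{for all }P,Q\in A.$$
Its *price* is the largest cost that it can incur. A cheapest estimator exists, for the same reasons as above.

> **Algorithm 1**
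>
> Set $A_1=\mathcal P$. For $j=1,\dots,J$:
>
> ① Set $\eta_j=(1+2^{J-j})\epsilon/2$ and select a cheapest $(A_j,\eta_j)$-estimator.
>
> ② Run it to obtain $z$.
>
> ③ Set $A_{j+1}=\{P\in A_j: z_P\ge\max_{Q\in A_j}z_Q-\eta_j\}$.
>
> Return a maximizer of the last $z$ over $A_J$.

### 4.1 Local Instance Optimality

**Theorem 4.1.** *There is a universal constant $c_0$ with the following property in the setting of Sec. 3. For every $f\in\mathcal F_B$, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal PC, and for all $\rho\in(0,1]$ its cost is at most*
$$c_0\,\rho^{-2}\,J^2\,\log n\,\log(nJ/\delta)\cdot\mathrm{OPT}_\rho(f). \tag{2}$$

The ratio depends on the kernel only through $J$. It does not depend on the noise level or the costs.

### 4.2 Turning a Tailored Policy into an Estimator

The main work is to show that cheap estimators exist. A tailored policy is fast only near $f$ and reports only one PC. Even so, it can be made to estimate all differences of *every* function in the ball.

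**Proposition 4.2.** *Let $f\in\mathcal F_B$ have maximizer $P^*$, and let $\rho\in(0,1]$. There is a policy whose cost is always $O(\rho^{-2}J\log n\log(nJ/\delta))\cdot\mathrm{OPT}_\rho(f)$ and whose output $z$ satisfies, for every $g\in\mathcal F_B$, with probability at least $1-\delta/J$,*
$$|z_P-(g(P)-g(P^*))|\le(\Delta_f(P)+\epsilon)/8\quad\text{for all }P.$$

The idea is as follows. Given a posterior belief about the real objective, hide the real system among $m-1$ posterior samples, where $m\approx\rho^{-2}\log n$. Run the tailored policy on $f$ plus a scaled, signed average of these $m$ functions. The terms nearly cancel, so the policy faces a function in $\mathcal U_\rho(f)$ and finishes quickly.

Now suppose that the belief is undecided about some gap. Condition the positive terms on one possibility and the negative terms on the other, and then exchange the two roles. The two resulting objectives have no common $\epsilon$-optimal PC, so a reliable policy must distinguish them. The real system's position is random, so it supplies an $\Omega(1/m)$ share of that evidence. This holds for all undecided gaps in the same run. Sec. A gives the proof.

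### 4.3 What Informed Priors and Early Termination Can Save

**Corollary 4.3.** *Suppose that a method given a prediction $\tilde f$ has property A, and stops at cost at most $t$ with probability at least $9/10$ on every objective in $\mathcal U_\rho(\tilde f)$. Then on every $f\in\mathcal F_B\cap\mathcal U_{\rho/3}(\tilde f)$, Algorithm 1, which is not given $\tilde f$, succeeds with probability at least $1-\delta$ at cost at most $9c_0\rho^{-2}J^2\log n\log(nJ/\delta)\,t$.*

*Proof.* Let $g\in\mathcal U_{\rho/3}(f)$. Then $\|g-\tilde f\|\le2\rho B/3$ and $|\Delta_g-\Delta_{\tilde f}|\le\frac\rho3(\frac43+1)(\Delta_{\tilde f}+\epsilon)$. Hence $g\in\mathcal U_\rho(\tilde f)$, so $\mathrm{OPT}_{\rho/3}(f)\le t$. Apply Thm. 4.1. □

Under (1), deciding trial lengths on the fly saves at most a further factor of 3, by the usual rent-or-buy argument. Simulate any policy with trials of the fixed length $\ell_P=\lceil a_P/b_P\rceil$, storing unused measurements. If the policy uses $q\ge1$ steps at $P$, it pays at least $a_P+b_Pq$ there. The simulation pays at most $(1+q/\ell_P)(a_P+b_P\ell_P)\le3(a_P+b_Pq)$.

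## 5 Lower Bounds and Discussion

**Sharpness in $\rho$.** The following is proved in Sec. B.

**Theorem 5.1.** *Let $n$ be a power of 4, and let $\rho\le1/500$ satisfy $\rho^{-2}\log n\le n^{1/4}$. There is an instance with $k(P,P)=1$, $\mu=0$, $B=s=1$, $\epsilon=80\rho$ and cost (1) with all $a_P=1$, such that:*

1. *$\mathrm{OPT}_\rho(f)\le72$ for every $f\in\mathcal F_1$.*
2. *If a policy errs with probability at most $1/10$ on each $f\in\mathcal F_1$, then on some $f\in\mathcal F_1$ it stops at cost at most $10^{-8}\rho^{-2}\log n$ with probability at most $1/8$.*

Here $J=O(\log(1/\rho))$. For constant $\delta$, the ratio in (2) is therefore optimal on these instances up to a factor $O(\log n\log^2(1/\rho))$. The smallest permitted $\rho$ gives a ratio of $\Omega(n^{1/4})$. So the neighborhood in property B cannot be shrunk to $\{f\}$.

**Computation.** Step ① is an optimization over all policies. Sec. C shows that inefficiency is unavoidable in general.

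**Theorem 5.2.** *Assume $\mathrm{SAT}\notin\mathrm{BPTIME}(N^{\mathrm{polylog}\,N})$, and fix $c>0$. No algorithm running in time polynomial in the instance size and the number of steps has the following guarantee: for every instance with cost (1) and every $f\in\mathcal F_B$, with probability at least $9/10$, it returns an $\epsilon$-optimal PC at cost at most $\log^c(2+nW/\epsilon)\cdot\mathrm{OPT}_1(f)$.*

**The enlarged ball.** We have not optimized the constant 41, but it cannot be replaced by 1. Take the identity kernel, $\mu=0$, $B=1$, $\epsilon=\rho=1/10$, unit costs and very small noise. Let $f$ be the indicator of a PC $Q$. Every $g\in\mathcal F_1$ with $g(Q)\ge3/4$ is maximized at $Q$, so one trial at $Q$ would suffice on $\mathcal U_\rho(f)$. Finding an unknown $Q$ takes $\Omega(n)$ trials.

**Other function classes and costs.** The inner product of $\mathcal H$ is used only in Lemma A.1(c). Thm. 4.1 therefore holds for the ball of *any* norm if the condition $\|g-f\|\le\rho B$ in $\mathcal U_\rho(f)$ is replaced by $\|g-f\|\le40B$. In practice, step durations depend on the unknown throughput. If the true cost is only known to lie between $C$ and $\chi C$, the ratio in (2) grows by at most $\chi$.

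## 6 Conclusion

For every kernel and every known subadditive cost, one policy comes within a factor $\rho^{-2}\,\mathrm{polylog}$ of all policies tailored to the objective at relative accuracy $\rho$, provided that they are reliable on a constant-factor larger ball. The exponent cannot be improved. The exact power of $\log n$, and the kernels that admit efficient policies with this guarantee, remain open.

## References

- Anonymous. Bayesian optimization with early trial termination for speeding up parallel neural network training. Submitted to *ICLR*, 2027.
- N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *Proc. STOC*, 1996.
- F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Proc. NeurIPS*, 2021.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proc. STOC*, 2016.
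- S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Proc. COLT*, 2015.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. In *Proc. ICML*, 2022.
- R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.
- X. J. Chen and Y. Tong. Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315, 2026.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. In *Proc. NeurIPS*, 2019.
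- D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Proc. COLT*, 2015. arXiv:1412.4832.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Proc. COLT*, 2016.
- S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.
- L. Hennig, J. Brandt, L. Fehring, B. Hammer, M. Lindauer, and M. Wever. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proc. RANDOM*, 2009.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
- R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *Proc. FOCS*, 2011.
- S. Shekhar and T. Javidi. Instance-dependent regret analysis of kernelized bandits. In *Proc. ICML*, 2022.
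- A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *Proc. COLT*, 2023.
- S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 2004.
- Y. Wang, S. Balakrishnan, and A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. *IEEE Trans. Inf. Theory*, 2019.
- G. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. *Comput. Math. Appl.*, 1984.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Proofs of Prop. 4.2 and Thm. 4.1

Fix $f$, $P^*$ and $\rho$. Write
$$\Delta=\Delta_f,\qquad w=\Delta+\epsilon,\qquad D_Pg=g(P)-g(P^*),\qquad |g|_w=\max_P|D_Pg|/w(P).$$
Let $t=\mathrm{OPT}_\rho(f)$, and let $\mathcal A$ be a policy attaining it. Modify $\mathcal A$ so that it returns $\perp$ instead of taking a step that would raise its cost above $t$. Let $m$ be the smallest power of two with $m\ge3\cdot10^5\rho^{-2}\log n$.

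For $z\in\mathbb R^{\mathcal P}$ and $\theta>0$, define
$$V(z,\theta)=\{g\in\mathcal F_B:|D_Pg-z_P|\le\theta w(P)\text{ for all }P\}.$$
We will shrink $\theta$ by a factor of $2/3$ at a time. In Secs. A.1–A.3, fix a nonempty $V=V(z,\theta)$ with $\theta\ge3/16$. Put $\kappa=15/(4\theta)\le20$ and
$$E_P^{\pm}=\{g\in V:\ \pm(D_Pg-z_P)\ge\theta w(P)/3\}.$$

### A.1 The Simulation

Let $\xi_i=1$ for $i\le m/2$ and $\xi_i=-1$ for $m/2<i\le m$. Given $h_1,\dots,h_m\in V$, put
$$H=\frac{2\kappa}{m}\sum_{i=1}^m\xi_ih_i .$$
When $\mathcal A$ requests a step at $P$, draw independent $Y_i\sim\mathcal N(h_i(P),s^2)$. Answer with
$$f(P)+\frac{2\kappa}{m}\sum_i\xi_iY_i+\zeta,\qquad\zeta\sim\mathcal N\big(0,s^2(1-4\kappa^2/m)\big).$$
The variance of $\zeta$ is positive because $m>1600$. Thus $\mathcal A$ faces exactly the objective $f+H$. The *transcript* consists of the random seed of $\mathcal A$, the extra noise variables $\zeta$, and all the $Y_i$. It determines the output of $\mathcal A$.

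Suppose that the $h_i$ are independent, with laws $\nu_i$ on $V$. Each requested PC $P_l$, and the decision to stop, are functions of the earlier transcript. The density of the transcript is therefore a factor not involving the $\nu_i$, multiplied by
$$\prod_{i=1}^m L_i(\nu_i),\qquad L_i(\nu)=\int\prod_l\exp\Big(-\frac{(Y_{i,l}-h(P_l))^2}{2s^2}\Big)\,d\nu(h)>0. \tag{3}$$

**Lemma A.1.** *For independent $h_i\in V$ with any laws:*

- *(a) $\|H\|\le40B$, so $f+H\in\mathcal F_{41B}$.*
- *(b) $|H-\mathbb EH|_w\le\rho/8$ with probability at least $0.99$.*
- *(c) $\|H-\mathbb EH\|\le\rho B$ with probability at least $0.99$.*

*Proof.* Since $\sum_i\xi_i=0$, we may replace $h_i$ by $h_i-\mu$ in $H$. The triangle inequality gives (a).

Each summand of $D_PH/w(P)$ lies in an interval of length $4\kappa\theta/m=15/m$. By Hoeffding's inequality and a union bound, (b) fails with probability at most $2n\exp(-\rho^2m/7200)\le0.01$.

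Independence gives $\mathbb E\|H-\mathbb EH\|^2\le4\kappa^2B^2/m\le0.01\rho^2B^2$. Markov's inequality gives (c). □

**Lemma A.2.** *(a) If $\|e\|\le\rho B$ and $|e|_w\le\rho/8$, then $f+e\in\mathcal U_\rho(f)$.*

*(b) Suppose that $D_Pu\ge\frac52w(P)$ for some $P$, and that $|e_+|_w,|e_-|_w\le\frac18$. Then no PC is $\epsilon$-optimal for both $f+u+e_+$ and $f-u+e_-$.*

*Proof.* (a) We have $\Delta_{f+e}(P)=\Delta(P)-D_Pe+\max_Q(D_Qe-\Delta(Q))$. The maximum lies in $[0,\rho\epsilon/8]$. So $|\Delta_{f+e}(P)-\Delta(P)|\le\rho w(P)/4$.

(b) Suppose that $Q$ is $\epsilon$-optimal for both. Compare $Q$ with $P$ under the first function, and with $P^*$ under the second:
$$-\Delta(Q)+D_Qu+\tfrac18w(Q)\ \ge\ D_Pu-\tfrac98w(P),$$
$$-\Delta(Q)-D_Qu+\tfrac18w(Q)\ \ge\ -\epsilon .$$
The left sides sum to at most $\epsilon/4$. Hence $D_Pu\le\frac98w(P)+\frac54\epsilon\le\frac{19}8w(P)$, a contradiction. □

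### A.2 One Run Informs Every Undecided Gap

Write $\mathsf h^2(\mathbb P,\mathbb P')=1-\int\sqrt{d\mathbb P\,d\mathbb P'}$, and recall that $\mathrm{TV}^2\le2\mathsf h^2$. Let $\pi$ be a finitely supported law on $V$. Let $\mathbb P_0$ be the law of the transcript when all $h_i\sim\pi$. The next lemma is due to Jayram (2009). We include a proof for completeness.

**Lemma A.3.** *Let $\mathbb P$ be the law of the transcript when $h_i\sim\nu_i$ independently, and let $\Lambda_i=L_i(\nu_i)/L_i(\pi)$. Then*
$$\mathsf h^2(\mathbb P,\mathbb P_0)\le4\sum_i\big(1-\mathbb E_0\sqrt{\Lambda_i}\big).$$

*Proof.* For $S\subseteq[m]$, put $v_S=\prod_{i\in S}\sqrt{\Lambda_i}$. By (3), $v_S^2$ is a likelihood ratio, so $v_S$ is a unit vector in $L^2(\mathbb P_0)$. Let $\psi(S)=1-\mathbb E_0v_S$. For disjoint $S,T$, we have $\frac12\|v_S-v_T\|^2=\psi(S\cup T)$.

Any vectors $x_1,\dots,x_K$ satisfy $\sum_{i<j}\|x_i-x_j\|^2\le K\sum_i\|x_i\|^2$. Taking $x_i=v_{S_i}-v_\emptyset$ for disjoint sets $S_i$ gives
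$$\sum_{i<j}\psi(S_i\cup S_j)\le K\sum_i\psi(S_i).$$
Let $\psi_r$ be the average of $\psi$ over sets of size $r$. Averaging over partitions of $[m]$ into $K=m/r$ sets of size $r$ gives $\psi_{2r}\le2\psi_r/(1-1/K)$. Apply this for $r=1,2,4,\dots,m/2$. Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$, we obtain $\psi_m\le4m\psi_1$, which is the claim. □

**Lemma A.4.** *Suppose that $\pi(E_P^+)\pi(E_P^-)>0$. Let $\nu^\pm=\pi(\cdot\mid E_P^\pm)$ and $\Lambda_i^\pm=L_i(\nu^\pm)/L_i(\pi)$. Then*
$$\frac1m\sum_{i=1}^m\mathbb E_0\big[(\Lambda_i^+\Lambda_i^-)^{1/4}\big]\le1-\frac1{160m}.$$

*Proof.* Let $\mathbb P_+$ be the law of the transcript when $h_i\sim\nu^+$ for $\xi_i=1$ and $h_i\sim\nu^-$ for $\xi_i=-1$. Define $\mathbb P_-$ by exchanging $\nu^+$ and $\nu^-$. In these two experiments $\mathbb EH=\pm u$, where $u=\kappa(\mathbb E_{\nu^+}h-\mathbb E_{\nu^-}h)$. By the definition of $E_P^\pm$,
$$D_Pu\ge\kappa\cdot\tfrac23\theta w(P)=\tfrac52w(P).$$

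Let $G_\pm$ be the set of PCs that are $\epsilon$-optimal for some $f\pm u+e$ with $|e|_w\le1/8$. These sets are disjoint by Lemma A.2(b). By property A and Lemma A.1(a,b), the output lies in $\mathcal P\setminus G_\pm$ with $\mathbb P_\pm$-probability at most $0.11$.

When all $h_i\sim\pi$, we have $\mathbb EH=0$. By Lemmas A.1 and A.2(a), $f+H\in\mathcal U_\rho(f)$ with probability at least $0.98$. By property B, the output differs from $\perp$ with $\mathbb P_0$-probability at least $0.88$. The two sets $\mathcal P\setminus G_\pm$ cover $\mathcal P$, so one of them contains the output with $\mathbb P_0$-probability at least $0.44$.

Thus one of $\mathbb P_\pm$ has total variation distance at least $0.33$ from $\mathbb P_0$. By Lemma A.3,
$$\frac1{20}\le\mathsf h^2(\mathbb P_+,\mathbb P_0)+\mathsf h^2(\mathbb P_-,\mathbb P_0)\le4\sum_i\Big(2-\mathbb E_0\sqrt{\Lambda_i^+}-\mathbb E_0\sqrt{\Lambda_i^-}\Big).$$
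The claim follows from $(\Lambda^+\Lambda^-)^{1/4}\le\frac12(\sqrt{\Lambda^+}+\sqrt{\Lambda^-})$. □

### A.3 Shrinking All Intervals at Once

**Lemma A.5.** *Let $\beta\in(0,1)$ and $R=\lceil160m\log(2n/\beta)\rceil$. There is a policy of cost at most $Rt$ that outputs a vector $z'$, from a finite set, such that every true objective $g\in V$ lies in $V(z',2\theta/3)$ with probability at least $1-\beta$.*

*Proof.* For each $P$, the policy will discard one of $E_P^+$ and $E_P^-$. It *fails* if $g$ lies in a discarded set. On discarding $E_P^\mp$, it sets $z'_P=z_P\pm\theta w(P)/3$. If it does not fail, then $g\in V(z',2\theta/3)$.

*A policy for each prior.* Let $g$ have a finitely supported prior on $V$. Repeat the following round $R$ times, with $\pi$ denoting the current posterior.

1. Draw $I$ uniformly from $[m]$, and draw $h_i\sim\pi$ independently for $i\ne I$.
2. Run the simulation of Sec. A.1, obtaining each $Y_I$ from a real step. Thus $h_I=g$.
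3. Update $\pi$ to $\pi'$ by conditioning on $I$ and the transcript.

The real steps of a round form the sequence requested by $\mathcal A$, which costs at most $t$. By subadditivity, all rounds together cost at most $Rt$.

Given the past, the transcript has law $\mathbb P_0$ and is independent of $I$. Whenever both sets $E_P^\pm$ have positive mass, (3) and Bayes' rule give $\pi'(E_P^\pm)=\pi(E_P^\pm)\Lambda_I^\pm$. A set of mass zero keeps mass zero. Hence, by Lemma A.4, the potential
$$\Phi(\pi)=\sum_P\big(\pi(E_P^+)\,\pi(E_P^-)\big)^{1/4}$$
satisfies $\mathbb E[\Phi(\pi')\mid\text{past}]\le(1-\frac1{160m})\Phi(\pi)$. Initially $\Phi\le n$, so after $R$ rounds $\mathbb E\Phi\le\beta/2$.

For each $P$, discard the set of smaller posterior mass. Since $\min(x,y)\le(xy)^{1/4}$ on $[0,1]^2$, the failure probability under the prior is at most $\beta/2$.

*One policy for all $g$.* Consider all policies of cost at most $Rt$ that output such discarding decisions. They take at most $T$ steps, for some finite $T$. By Pinsker's inequality, changing the objective by at most $\iota$ at every PC changes the law of the output by at most $\iota\sqrt T/(2s)$ in total variation. Choose $\iota>0$ so that this is at most $\beta/4$.

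Since $V$ is bounded, there is a finite $V_0\subseteq V$ with the following property: each $g\in V$ is uniformly within $\iota$ of a member of $V_0$ that belongs to exactly the same sets $E_P^\pm$.

Policies can be mixed, so their vectors of failure probabilities form a convex subset of $\mathbb R^{V_0}$. Suppose that this set missed $(-\infty,3\beta/4]^{V_0}$. A separating hyperplane would then give a prior on $V_0$ under which every policy fails with probability at least $3\beta/4$, contradicting the first part. So some policy fails with probability at most $3\beta/4$ on each member of $V_0$, and hence at most $\beta$ on each member of $V$. □

### A.4 Completing the Proofs

*Proof of Prop. 4.2.* Start from $z=0$ and $\theta=\frac18(3/2)^{2J+6}\ge2^J\ge W/\epsilon$, so that $V(z,\theta)=\mathcal F_B$. Apply Lemma A.5 successively $2J+6$ times, with $\beta=\delta/(J(2J+6))$. If the current set becomes empty, stop and output the current $z$.

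Every application has $\theta\ge3/16$, and the final radius is $1/8$. The total failure probability is at most $\delta/J$. The cost is at most $(2J+6)Rt$, which has the stated order. □

*Proof of Thm. 4.1.* With probability at least $1-\delta$, all $J$ estimators used by Algorithm 1 are accurate. Work on this event. Put $\epsilon_j=(1+2^{J+1-j})\epsilon$, so that
$$\eta_j=(\epsilon_j+\epsilon)/4,\qquad 2\eta_j=\epsilon_{j+1}.$$

We show by induction that $P^*\in A_j$ and $\Delta\le\epsilon_j$ on $A_j$. For $j=1$, this holds because $\epsilon_1\ge W$. In phase $j$, accuracy gives $z_Q-z_{P^*}\le\eta_j$ for all $Q\in A_j$, so $P^*$ survives. Each survivor $P$ satisfies $\Delta(P)\le z_{P^*}-z_P+\eta_j\le2\eta_j$. This completes the induction. The returned PC has $z_P\ge z_{P^*}$, so its gap is at most $\eta_J=\epsilon$.

On $A_j$ we have $w/8\le\eta_j/2$. For every $\rho$, the policy of Prop. 4.2 is therefore an $(A_j,\eta_j)$-estimator. Algorithm 1 need not know this policy, since the cheapest estimator has no larger price. Summing over the $J$ phases gives (2). □

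## B Proof of Thm. 5.1

The construction combines norm estimation from four-wise independent signs (Alon et al., 1996) with a spike hidden in Gaussian noise, as in lower bounds for sparse recovery (Price & Woodruff, 2011). The hypotheses imply $n>10^{20}$.

**The instance.** Let $\mathbb F$ be the field with $N=\sqrt n$ elements, and let $\mathrm{Tr}$ be its trace to $\mathbb F_2$. Put $\mathcal P=\mathbb F^2$ and $d=N-1$. For $P=(\alpha,\gamma)$, define $\phi_P\in\mathbb R^d$ by
$$\phi_P(x)=d^{-1/2}(-1)^{\mathrm{Tr}(\alpha x+\gamma x^3)},\qquad x\in\mathbb F\setminus\{0\}.$$
Let $k(P,Q)=\langle\phi_P,\phi_Q\rangle$. Set $q=\lceil d/\rho^2\rceil$, $a_P=1$ and $b_P=1/q$.

Weil's bound (Lidl & Niederreiter, 1997, Thm. 5.38) gives $|\sum_{x\in\mathbb F}(-1)^{\mathrm{Tr}(\alpha x+\gamma x^3)}|\le2\sqrt N$ for $(\alpha,\gamma)\ne(0,0)$. Hence
$$|k(P,Q)|\le(2\sqrt N+1)/d\le3/\sqrt d\qquad(P\ne Q). \tag{4}$$

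For uniform $P$, the coordinates of $\sqrt d\,\phi_P$ are four-wise independent uniform signs. To see this, it suffices to check that one to four distinct nonzero elements $x_i$ cannot satisfy $\sum x_i=\sum x_i^3=0$. For one or two elements, $\sum x_i\ne0$. For three or four elements with $\sum x_i=0$, we have $\sum x_i^3=(x_1+x_2)(x_1+x_3)(x_2+x_3)\ne0$. Consequently, for $v\in\mathbb R^d$,
$$\mathbb E\langle v,\phi_P\rangle^2=\|v\|_2^2/d,\qquad\mathbb E\langle v,\phi_P\rangle^4\le3\|v\|_2^4/d^2. \tag{5}$$
In particular, the $\phi_P$ span $\mathbb R^d$, and $P\mapsto\langle v,\phi_P\rangle$ has RKHS norm $\|v\|_2$.

**Part 1.** The policy tailored to $f$ draws 36 independent uniform PCs and runs $q$ steps at each, at cost at most 72. Let $X_1,\dots,X_{36}$ be the sample means minus the corresponding values of $f$. If all $X_i^2\le720\rho^2/d$, it returns a maximizer of $f$. Otherwise it measures every PC for long enough to err with probability at most $1/20$.

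On the objective $g$, (5) gives $\mathbb EX_i^2=\|g-f\|^2/d+1/q$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$.

If $g\in\mathcal U_\rho(f)$, then $\mathbb EX_i^2\le2\rho^2/d$. By Markov's inequality, the test passes with probability at least $9/10$. This is property B.

If $\|g-f\|\le\epsilon/2$, a maximizer of $f$ is $\epsilon$-optimal for $g$. Otherwise $\frac12\mathbb EX_i^2>800\rho^2/d$. By the Paley–Zygmund inequality, each $X_i^2$ then exceeds the threshold with probability at least $1/12$. The test passes with probability at most $(11/12)^{36}<1/20$. This gives property A.

**Part 2.** Let $M=\lfloor10^{-8}\rho^{-2}\log n\rfloor$. Draw $Q$ uniformly and $Z\sim\mathcal N(0,I/(16d))$ independently, and set
$$f(P)=\langle3\epsilon\phi_Q+Z,\phi_P\rangle .$$
Let $G$ be the event that $\|Z\|_2\le1/2$ and $\max_P|\langle Z,\phi_P\rangle|\le\epsilon/4$. By Chebyshev's inequality and Gaussian tails, $G$ fails with probability at most $2/(9d)+2ne^{-d\epsilon^2/2}\le0.02$. On $G$, we have $f\in\mathcal F_1$, and by (4), $Q$ is the only $\epsilon$-optimal PC.

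Reveal $f(P)$ exactly whenever the policy launches $P$. Halt the policy before it launches more than $M$ distinct PCs. Let $T_Q$ be the event that it launches or returns $Q$. Let $\mathbb P_Q$ be the law given $Q$, and let $\mathbb P_\circ$ be the law with the term $3\epsilon\phi_Q$ removed. Then
$$\sum_Q\mathbb P_\circ(T_Q)\le M+1\le n^{1/4}.$$

Fix $Q$, and stop the record just before $f(Q)$ would be revealed. This record determines $T_Q$. It contains the values $y$ on a set $S\not\ni Q$ with $|S|\le M$. Let $K_S$ be the Gram matrix of $S$, and put $\Sigma=K_S/(16d)$ and $u=3\epsilon\,(k(Q,P))_{P\in S}$. The likelihood ratio of the record is
$$\Lambda=\exp\big(u^\top\Sigma^{-1}y-\tfrac12u^\top\Sigma^{-1}u\big).$$
By (4) and Gershgorin's theorem, $K_S\succeq I/2$. Hence
$$u^\top\Sigma^{-1}u\le32d\cdot\frac{81\epsilon^2M}{d}\le\tfrac14\log n .$$
Now $\Lambda^2$ equals $\exp(u^\top\Sigma^{-1}u)$ times the likelihood ratio for a spike of twice the height. So $\mathbb E_\circ\Lambda^2\le n^{1/4}$. By the Cauchy–Schwarz and Jensen inequalities,
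$$\frac1n\sum_Q\mathbb P_Q(T_Q)\le\frac1n\sum_Q\sqrt{n^{1/4}\,\mathbb P_\circ(T_Q)}\le n^{-1/4}\le0.01 .$$

A run of cost at most $10^{-8}\rho^{-2}\log n$ launches at most $M$ PCs. The probability that $G$ holds and the policy stops within this cost is thus at most $0.01+0.1$. Since $0.11/0.98<1/8$, some $f\in\mathcal F_1$ has the stated property. □

## C Proof of Thm. 5.2

We use the following consequence of Foster et al. (2015, Prop. 6). Under the assumption of the theorem, there are $r=\mathrm{poly}(\ell)$, $K=K(\ell)$ and $\lambda=2^{\Omega(\sqrt{\log\ell})}$ for which no randomized polynomial-time algorithm distinguishes these two cases for a matrix $X\in\{0,1\}^{r\times\ell}$:

- **Yes:** some set of at most $K$ columns sums to the all-ones vector $\mathbf 1$.
- **No:** every $x$ with $\|Xx-\mathbf 1\|_2^2\le1$ has at least $K\lambda$ nonzero entries.

**The instance.** Create one PC for each column $X_j$, with feature vector $X_j/\sqrt r$ and prior mean $-100$. Add PCs $Q_0,Q_1$ with prior mean 0 and feature vectors $0$ and $e=\mathbf 1/\sqrt r$. The kernel is the inner product of the feature vectors $\phi_P$. Set
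$$B=1,\qquad\epsilon=\frac1{1000r},\qquad s=\frac{\epsilon}{2K},\qquad t=2K\lceil\log^c(2+102n/\epsilon)\rceil .$$
Then $W\le102$, and $t<K\lambda$ for large $\ell$. Every step costs 1. The setup cost is 1 for columns and $t+1$ for $Q_0,Q_1$. On $\mathcal F_{41}$, only $Q_0$ and $Q_1$ can be $\epsilon$-optimal.

**The test.** Suppose that an algorithm with the stated guarantee exists. Draw a uniform sign $\xi$ and $Z\sim\mathcal N(0,(I-ee^\top)/(400r))$. Simulate the algorithm, up to cost $t$, on
$$f(P)=\mu(P)+\langle2\epsilon\xi e+Z,\phi_P\rangle .$$
Accept if it returns the better of $Q_0$ and $Q_1$. Since $f(Q_1)-f(Q_0)=2\epsilon\xi$, this amounts to identifying $\xi$. The test runs in polynomial time, because the algorithm reads only polynomially many bits of each observation.

**Yes case.** One step at each of the promised columns estimates $g(Q_1)$ without bias and with standard deviation at most $\epsilon/2$, for every $g\in\mathcal F_{41}$. Choosing $Q_1$ or $Q_0$ by the sign of this estimate is reliable. Hence $\mathrm{OPT}_1(f)\le2K$ on $\mathcal F_1$. By Markov's inequality, $\|Z\|_2\le1/2$ with probability at least $0.99$, and then $f\in\mathcal F_1$. The test accepts with probability at least $0.89$.

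**No case.** Within cost $t$, the algorithm launches only columns, and fewer than $K\lambda$ of them. Their span $U$ satisfies $\mathrm{dist}(e,U)^2>1/r$. For $v\in U$, it follows that
$$\mathrm{Var}\langle Z,v\rangle\ge\frac{\|v\|_2^2}{400r^2},$$
whereas changing $\xi$ shifts the mean of $\langle2\epsilon\xi e+Z,v\rangle$ by at most $4\epsilon\|v\|_2$.

Thus, for any such set of columns, the KL divergence between the two laws of their exact values is at most $3200\epsilon^2r^2=0.0032$. The conditional divergence of each new Gaussian value depends only on which columns have been launched. These conditional divergences telescope along every path, so by the chain rule the same bound holds for adaptive launches. By Pinsker's inequality, the test accepts with probability at most $0.52$.

The test distinguishes the two cases, which is a contradiction. □
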